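# Global Convergence of Momentum Contrast in Deep Unsupervised Contrastive Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Momentum Contrast (MoCo) trains a query encoder against a key encoder that receives no gradient and a queue of outdated negatives. It is not gradient descent on the contrastive loss, and without momentum it is observed to oscillate. We analyze it for deep over-parameterized ReLU encoders with a penalty on the output norm. For any fixed accuracy, MoCo reaches the *global* minimum value to that accuracy with polynomial width and time, and with output dimension polylogarithmic in the sample size. When the output dimension is at least the sample size, sufficiently wide encoders converge linearly to a global minimizer. We also determine how much momentum is needed. For infinite width, many samples and a long queue covering $M$ steps, the minimizers are stable if $(1-\text{momentum})M<\pi^2/2$ and unstable above this threshold.

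## 1 Introduction

In contrastive learning, a query encoder and a key encoder are trained so that each query scores its own key above the keys of other samples. Wen (2020) analyzed *end-to-end* training, where both encoders follow the gradient, and proved that wide deep networks find an approximately stationary point. This leaves the quality of the solution open, since encoders that map every input to zero are also stationary. That paper set MoCo aside as too difficult to analyze.

MoCo (He et al., 2020) differs in three ways. Gradients reach only the query encoder. The key encoder is a moving average of the query encoder. The negatives come from a queue, so they were computed by earlier key encoders. The result is a non-gradient system with delay, to which the usual descent arguments do not apply. He et al. report that without momentum the loss oscillates and training fails, and they hypothesize that inconsistency among the keys is the cause. We therefore ask: *does MoCo minimize the contrastive loss, and how much momentum does it need?*

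We answer this for the architecture, data model and loss of Wen (2020), with a norm penalty added so that minimizers exist.

- MoCo reaches the global minimum value up to any fixed accuracy, with polynomial width, polynomial time and polylogarithmic output dimension (Theorem 4.2).
- With output dimension at least $n$, it converges linearly to a global minimizer (Theorem 4.3).
- The queue causes an instability, and we find the sharp amount of momentum that removes it (Theorem 4.4).

To our knowledge, these are the first global convergence guarantees for MoCo and the first stability threshold for its momentum.

## 2 Related Work

### Unsupervised Contrastive Learning

The closest work is Wen (2020). Merad et al. (2020) prove small training loss for gradient descent on one shared encoder, assuming that output norms stay bounded above and below. Lindgren et al. (2021) give stationarity guarantees with cached negatives. The optimality of the regular simplex for softmax losses is known (Lu and Steinerberger, 2022; Zhu et al., 2021), and our Fact 2 is a version of it. Garrod et al. (2025) construct a Lyapunov function for cross-entropy gradient flow with free features and a structured initialization.

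Stop-gradients and moving averages have mainly been studied for non-contrastive losses. Tian et al. (2021) and Ponce et al. (2026) treat linear models, and Arbel et al. (2026) give a Lyapunov function for a self-distillation flow. These models have no negatives and no queue.

### Optimization of Deep Learning

We use the neural tangent kernel (Jacot et al., 2018) and its finite-width estimates (Allen-Zhu et al., 2019; Arora et al., 2019) as given. Letting a fast variable track its best response is the classical two-time-scale method (Borkar, 1997). The scalar equation behind $\pi^2/2$ is a standard distributed-delay equation (see Bernard et al., 2001). The new ingredients are a Lyapunov identity for MoCo, its use in low dimension, and the reduction of MoCo's stability to that equation.

## 3 Preliminaries

### 3.1 Notations

Queries $q_i$ and keys $k_i$ are the rows of $Q,K\in\mathbb R^{n\times d}$. The norm $\|\cdot\|$ is Frobenius for these matrices and for weights, and spectral for operators. We write $\|\cdot\|_{\rm row}$ for the largest row norm, $\|\cdot\|_\infty$ for the largest absolute row sum, and $\|\cdot\|_{\max}$ for the largest absolute entry. Let $\Pi=I-\mathbf 1\mathbf 1^\top/n$ and $K^\circ=(I-\Pi)K$.

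### 3.2 Problem Setup

Fix $n\ge4$ inputs $\mathbf x_i$, a number of negatives $1\le k\le n-1$, and $\lambda\in(0,1/4]$.

**Definition 3.1 (Architecture and initialization).** Both encoders have the form $f_{\mathbf W}(\mathbf x)=\mathbf W_L\sigma(\cdots\sigma(\mathbf W_0\mathbf x))$, with ReLU activation $\sigma$, depth $L\ge2$, width $m$ and output dimension $d$. The initial entries are independent, $\mathcal N(0,2/m)$ in $\mathbf W_0,\dots,\mathbf W_{L-1}$ and $\mathcal N(0,1/d)$ in $\mathbf W_L$.

**Definition 3.2 (Contrastive objective).** Let $\mathcal N_i$ be a uniform $k$-subset of $[n]\setminus\{i\}$, and let $X_i=(X_{ij})_{j\ne i}$ with $X_{ij}=q_i^\top(k_i-k_j)$. Define

$$\ell(X_i)=\mathbb E\log\Big(1+\sum_{j\in\mathcal N_i}e^{-X_{ij}}\Big),\qquad F(Q,K)=\frac1n\sum_i\ell(X_i)+\frac{\lambda}{2n}\big(\|Q\|^2+\|K\|^2\big).$$

The first term of $F$ is the loss of Wen (2020).

**Definition 3.3 (Queue loss).** Let $\mathbf K=(K^0,\dots,K^M)$ hold keys of ages $0,\dots,M$. Give each negative an independent uniform age $s_j\in[M]$, and set

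$$\Phi(Q;\mathbf K)=\sum_i\mathbb E\log\Big(1+\sum_{j\in\mathcal N_i}e^{q_i^\top(k_j^{s_j}-k_i^0)}\Big)+\frac\lambda2\|Q\|^2 .$$

> **Algorithm 1 (MoCo with step size $\eta$ and momentum $1-\beta$).** Draw $\mathbf W^{(0)}$ and set $\theta^{(0)}=\mathbf W^{(0)}$. Let $Q_t,K_t$ be the outputs of $f_{\mathbf W^{(t)}},f_{\theta^{(t)}}$, with $K_t=K_0$ for $t<0$, and let $\mathbf K_t=(K_t,\dots,K_{t-M})$. For $t=0,1,\dots$:
>
> $$\mathbf W^{(t+1)}=\mathbf W^{(t)}-\tfrac\eta n\nabla_{\mathbf W}\Phi(Q_t;\mathbf K_t),\qquad\theta^{(t+1)}=(1-\beta)\theta^{(t)}+\beta\mathbf W^{(t+1)} .$$

**Remark.** As in Wen (2020), we use full batches, expectations over negatives, unnormalized outputs and no augmentation. In practice $M$ is the queue size divided by the batch size.

### 3.3 Assumptions

**Assumption 1.** $\|\mathbf x_i\|=1$ for all $i$.

**Assumption 2.** $\|\mathbf x_i-\mathbf x_j\|\ge\delta$ for $i\ne j$, where $\delta\in(0,1]$.

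Both hold throughout. Put $\Gamma=nL/(\delta\lambda)$ and $\Xi=L\log n/\delta$. The letter $C$ denotes a quantity at most $\Gamma^{O(1)}$ with an absolute exponent, and $c$ denotes a constant depending only on $k,\lambda$. Both may change between lines. Neither depends on $d$, $m$, $M$, $\beta$, the step size or the time horizon.

## 4 Main Theory

Define

$$P=\lambda\tfrac{n-1}n,\quad X_*=\log\tfrac{k(1-P)}P>1,\quad F_*=PX_*-\log(1-P),\quad\mathcal S=\{K:KK^\top=X_*\Pi\}.$$

By Fact 2 below, $F\ge F_*$ in every dimension, with equality exactly when $Q=K\in\mathcal S$.

**Definition 4.1 (Kernels).** Let $\kappa(r)=(\sqrt{1-r^2}+r(\pi-\arccos r))/\pi$, applied entrywise. Set $\Sigma^{(0)}=(\mathbf x_i^\top\mathbf x_j)$, $\Sigma^{(l+1)}=\kappa(\Sigma^{(l)})$, $\Sigma=\Sigma^{(L)}$, and

$$\Theta^\infty=\frac1{2d}\sum_{l=0}^{L-1}\Sigma^{(l)}\odot\kappa'(\Sigma^{(l)})\odot\cdots\odot\kappa'(\Sigma^{(L-1)}),\qquad\Theta=\Theta^\infty/\|\Theta^\infty\|.$$

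The normalized step size is $h=\eta m\|\Theta^\infty\|/n$. With $g_t=\nabla_Q\Phi(Q_t;\mathbf K_t)$, the *infinite-width dynamics* is

$$Q_{t+1}=Q_t-h\Theta g_t,\qquad K_{t+1}=K_t+\beta(Q_{t+1}-K_t).\tag{4.1}$$

**Theorem 4.2 (Global optimality in polynomial time).** There is $c_0=c_0(k,\lambda)$ with the following property. Let $\varepsilon\in(0,1)$, and suppose

$$d\ge\Xi^{c_0/\varepsilon},\quad h\le\Gamma^{-c_0},\quad\beta\le\Xi^{-c_0/\varepsilon}\min\{1/M,\ h\Gamma^{-c_0}\},\quad m\ge(d/\beta)^{c_0}.$$

Then for some $T\le c_0\log\Xi/(\varepsilon\beta)$, with probability at least $1-1/n$, Algorithm 1 satisfies

$$\frac1T\sum_{t<T}F(Q_t,K_t)\le F_*+\varepsilon .$$

For fixed $k,\lambda,\varepsilon$, the width and time can be taken polynomial in $n,L,M,1/\delta$. The required dimension is polynomial in $\log n,L,1/\delta$. Since $F_*=O(\lambda\log(k/\lambda))$, the unpenalized loss can be made smaller than any given constant, whereas collapsed encoders have loss $\log(k+1)$. The exponents grow with $1/\varepsilon$, unlike those in the stationarity bound of Wen (2020).

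**Theorem 4.3 (Linear convergence to a global minimizer).** There is an absolute constant $c_0$ with the following property. Suppose

$$d\ge n,\qquad h\le\Gamma^{-c_0},\qquad\beta\le\Gamma^{-c_0}\min\{h,1/M\}.$$

For all sufficiently large $m$, with probability at least $1-1/n$, there is $K_\infty\in\mathcal S$ such that Algorithm 1 satisfies, for all $t\ge0$,

$$\|Q_t-K_\infty\|+\|K_t-K_\infty\|\le\Gamma^{c_0}\exp(-\beta t/\Gamma^{c_0}).$$

One finite width works for all times here, but we do not prove a polynomial bound on it.

For the next result, view (4.1) as a map on states $\mathbf K_t$, using $Q_t=(K_t-(1-\beta)K_{t-1})/\beta$. Each point of $\mathcal S$ gives a fixed point. Call it *stable* if the linearization has eigenvalue $1$ with algebraic multiplicity $\dim\mathcal S$ and all other eigenvalues in the open unit disc. Call it *unstable* if some eigenvalue has modulus greater than $1$.

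**Theorem 4.4 (Sharp momentum threshold).** Consider (4.1) with $d\ge n$ and $h(\lambda+X_*)\le1$.

(a) Fix a positive $\Delta\ne\pi^2/2$ and $n\ge n_0(\Delta,\lambda)$. For all sufficiently large $M$ and $\beta=\Delta/M$, every global minimizer is stable if $\Delta<\pi^2/2$, and unstable if $\Delta>\pi^2/2$.

(b) Let $\beta=1$ (no momentum) and $\bar\vartheta=\mathbf 1^\top\Theta\mathbf 1/n$. There is an absolute $c_1>0$ such that every global minimizer is unstable whenever $M\ge1/c_1$ and $5/\bar\vartheta\le Mh\lambda\le c_1n$.

In the unstable cases, Lebesgue-almost no initial state converges to a global minimizer.

Lemma B.2 gives $\bar\vartheta\ge1/(2\pi L)$, so the range in (b) is nonempty once $n/L$ is large.

**Remark.** The momentum ablation of He et al. (2020) uses 4096 keys and batches of 256, so $M=16$. Our formula gives a critical momentum near $0.69$. They observe oscillation at momentum $0$ and successful training at $0.9$ and above. Their experiments lie outside our hypotheses, so this agreement is only qualitative.

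### 4.1 Main Technical Lemmas

Let $B(K)=\arg\min_QF(Q,K)$ be the *best response* to $K$. At $Q=B(K)$ put $p_{ij}=-\partial_j\ell(X_i)>0$. Let $\Lambda(K)$ be the matrix with off-diagonal entries $-p_{ij}$ and zero row sums. If $s_1,\dots,s_{n-1}$ are the largest singular values of $\Pi K$, define

$$\Psi(K)=\frac12\|K^\circ\|^2+\sum_{j=1}^{n-1}\Big(\frac{s_j^2-X_*}2-X_*\log\frac{s_j}{\sqrt{X_*}}\Big)\ge0,$$

$$\mathcal E(K)=X_*\big(\operatorname{tr}\Lambda(K)/\lambda-n+1\big)-\langle K,B(K)-K\rangle .$$

**Lemma 4.5 (Lyapunov identity).**

(a) In every dimension, $\mathcal E(K)\ge\frac n\lambda\big(F(B(K),K)-F_*\big)$.

(b) If $\Pi K$ has rank $n-1$, then $\langle\nabla\Psi(K),B(K)-K\rangle=-\mathcal E(K)$.

(c) If $d\ge n$ and $\|K\|\le C$, then $\mathcal E(K)\ge\operatorname{dist}(K,\mathcal S)^2/C$.

Finite width perturbs (4.1). We call $(Q_t,K_t)$ a *$\mu$-trajectory* if $Q_0=K_0$ and

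$$\begin{aligned}Q_{t+1}&=Q_t-h\Theta g_t+\xi_t,&\|\xi_t\|&\le\mu\|g_t\|,\\K_{t+1}&=K_t+\beta(Q_{t+1}-K_t+\chi_t),&\|\chi_t\|&\le\mu\textstyle\sum_{s\le t}(1-\beta)^{t-s}\|g_s\|.\end{aligned}\tag{4.2}$$

Put $\vartheta=\lambda_{\min}(\Theta)$, $a=h\lambda\vartheta$, $\gamma_t=\|\Theta^{1/2}g_t\|$ and $B_t=\arg\min\Phi(\cdot\,;\mathbf K_t)$.

**Lemma 4.6 (Tracking).** Let $\|K_0\|\le C$ and $\mu\le\beta^2$, and let $h$ and $\beta/h$ be at most a sufficiently large inverse power of $\Gamma$. As long as (4.2) holds, $\|Q_t\|,\|K_t\|,\|g_t\|\le C$ and $\|K_{t+1}-K_t\|\le C\beta$. Moreover,

$$\gamma_{t+1}\le(1-\tfrac a2)\gamma_t+C\max_{t-M\le s\le t}\|K_{s+1}-K_s\|,\qquad\|g_t\|\le C(1-\tfrac a2)^t+C\beta/h.\tag{4.3}$$

Write $K_{t+1}=K_t+\beta(B_t-K_t+e_t)$. Then for $\tau=\beta T\ge1$,

$$\beta\sum_{t<T}\big(\|Q_t-B_t\|+\|e_t\|\big)\le C\tau\beta/h.\tag{4.4}$$

## 5 Proof Techniques

### 5.1 Key Facts

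**Fact 1 (Gradient).** Let $(N_s)_{ij}$ be the expected softmax weight that query $i$ gives to key $j$ of age $s$, and let $D=\operatorname{diag}(\sum_sN_s\mathbf 1)\preceq I$. Differentiation gives

$$\nabla_Q\Phi=\lambda Q-DK^0+\textstyle\sum_{s=1}^MN_sK^s .$$

In particular, $\lambda B(K)=\Lambda(K)K$.

**Fact 2 (Minimizers).** By the choice of $X_*$, $\nabla\ell(X_*\mathbf 1)=-(\lambda/n)\mathbf 1$. Also $\sum_{i\ne j}X_{ij}=n\langle Q,\Pi K\rangle$. Expanding $\ell$ around $X_*\mathbf 1$ therefore gives

$$n(F-F_*)=\mathcal R+\tfrac\lambda2\big(\|\Pi(Q-K)\|^2+\|Q^\circ\|^2+\|K^\circ\|^2\big),\tag{5.1}$$

where $\mathcal R\ge0$ is the sum of the first-order Taylor remainders. Since $\ell$ is strictly convex, $F=F_*$ exactly when $Q=K=\Pi K$ and all $X_{ij}=X_*$. This is equivalent to $Q=K\in\mathcal S$.

**Fact 3 (Regularity).** Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$. Suppose all queries and keys have norm at most $R$. Then each row of $(N_s)_s$, in $\ell_1$, and each row of $\nabla_Q\Phi$ is $O(1+R^2)$-Lipschitz in $(Q,\mathbf K)$ for the largest row norm. The Hessian in $q_i$ lies between $\lambda I$ and $(\lambda+R^2)I$.

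Comparison with $q_i=0$ shows that each row of $B_t$ or $B(K)$ has squared norm at most $2\log(k+1)/\lambda$. When $R^2$ exceeds this bound, strong convexity makes these rows $O((1+R^2)/\lambda)$-Lipschitz in the keys.

### 5.2 Proof Overview of Technical Lemmas

For fixed keys, $\Phi$ is strongly convex. A slow key encoder thus lets the queries track their best response, and the keys approximately follow

$$\dot K=B(K)-K=(\Lambda(K)/\lambda-I)K.\tag{5.2}$$

The kernel $\Theta$ has disappeared. Under (5.2), the log-volume of the simplex spanned by the keys grows at rate $\operatorname{tr}\Lambda/\lambda-n+1$. Monotonicity of $\nabla\ell$ shows that any excess loss forces this volume to grow relative to $\|K\|^2$. This is Lemma 4.5.

### 5.3 Proof Sketch of the Theorems

In dimension $n$, the flow (5.2) starts with $\Psi/n\le c\log\Xi$. Its average excess loss is therefore at most $\varepsilon$ by time $c\log\Xi/\varepsilon$. The Gram matrix obeys a closed equation whose entrywise Lipschitz constant is independent of $n$. So a low-dimensional random initialization follows the same path for that long, which gives Theorem 4.2. For Theorem 4.3, we run the volume argument in discrete time and finish with a local contraction.

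For Theorem 4.4, the decisive mode is the mean $y$ of the keys. Near a minimizer it approximately obeys $\dot y(t)=-\frac\beta M\int_0^My(t-s)\,ds$. The encoder corrects an offset that the queue reports late, and for $\beta M>\pi^2/2$ the resulting oscillations grow. We show that no other mode loses stability earlier.

## 6 Conclusion and Future Work

A slow key encoder has two effects. It removes the tangent kernel from the effective dynamics, which then minimizes the contrastive objective globally. It also stabilizes the delayed feedback from the queue. Several questions remain.

- Our global results require $\beta M$ to be inverse polylogarithmic or inverse polynomial in $n$. Does global convergence hold up to $\pi^2/2$?
- Does Theorem 4.3 hold at polynomial width?
- Do the global results extend to normalized outputs and augmentations? The instability does extend to normalized outputs (Appendix A.3).

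# Appendix

## A Proof of the Main Theorems

### A.1 Proof of Theorem 4.2

Let $\tau=\beta T\ge1$, to be chosen below, and put $V(K)=F(B(K),K)-F_*$. Apply Lemma B.3 with $\mu=\beta^2$ and $\rho=CT$. By induction with Lemma 4.6, the outputs form a $\mu$-trajectory up to time $T$.

**Step 1. A reference flow.** Let $\bar K(s)\in\mathbb R^{n\times n}$ solve (5.2) from $\Sigma^{1/2}$. By Fact 3, it exists for all time and its rows have norm at most $c$. It solves a linear equation with an invertible initial value, so it stays invertible. Lemma B.2 gives $\Psi(\bar K(0))\le cn\log\Xi$. By Lemma 4.5(a,b),

$$\frac1\tau\int_0^\tau V(\bar K(s))\,ds\le\frac{\lambda\Psi(\bar K(0))}{n\tau}\le\frac{c\log\Xi}\tau.\tag{A.1}$$

**Step 2. Row-wise errors.** Let $\zeta=C\tau\beta/h$ be the bound in (4.4). Our parameters will ensure $\zeta\le1$. The rows of $K_0$ and $B_t$ have norm at most $c$, so $\|K_t\|_{\rm row}\le c$. It follows that $\|K_t-K_{t-s}\|_{\rm row}\le c\beta M+\zeta$ for $s\le M$. Fact 3 then gives

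$$\|B_t-B(K_t)\|_{\rm row}\le c(\beta M+\zeta).\tag{A.2}$$

With $A(K)=\Lambda(K)/\lambda-I$, we obtain

$$K_{t+1}=K_t+\beta\big(A(K_t)K_t+e_t'\big),\qquad\beta\sum_{t<T}\|e'_t\|_{\rm row}\le c\tau(\beta M+\zeta).$$

**Step 3. Comparing Gram matrices.** Put $G_t=K_tK_t^\top$ and $\bar G=\bar K\bar K^\top$. We have $\|A\|_\infty\le c$ and $\|AG\|_{\max}\le\|A\|_\infty\|G\|_{\max}$. By Lemma B.4, the field $AG+GA^\top$ depends only on $G$ and is $c$-Lipschitz in $\|\cdot\|_{\max}$. Thus $y_t=\|G_t-\bar G(\beta t)\|_{\max}$ satisfies

$$y_{t+1}\le(1+c\beta)y_t+c\beta\|e'_t\|_{\rm row}+c\beta^2 .$$

Hence $y_t\le e^{c\tau}(y_0+\beta M+\zeta)$. Lemma B.3 gives $y_0\le\mu+O(\sqrt{\log n/d})$.

By Lemma B.4, $|V(K_t)-V(\bar K(s))|\le c(y_t+\beta)$ for $s\in[\beta t,\beta(t+1)]$. By (A.2),

$$F(Q_t,K_t)-F_*\le V(K_t)+C\|Q_t-B_t\|+c(\beta M+\zeta).$$

Average over $t$, use (A.1) and (4.4), and enlarge $C$ in $\zeta$. The average excess loss is at most

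$$\frac{c\log\Xi}\tau+e^{c\tau}\Big(\sqrt{\log n/d}+\beta M+\zeta\Big).$$

Choose $\tau$ of order $c\log\Xi/\varepsilon$ so that the first term is at most $\varepsilon/2$. Then $e^{c\tau}\le\Xi^{c'/\varepsilon}$ for some $c'(k,\lambda)$. For large $c_0$, the second term is also at most $\varepsilon/2$. Finally, $\rho$ and $\Gamma$ are polynomial in $1/\beta$, so the width condition of Lemma B.3 holds. ∎

### A.2 Proof of Theorem 4.3

Put $\nu=\beta/h+\beta M$. Increasing $c_0$ makes $\nu$ smaller than any fixed inverse power of $\Gamma$. By Lemma B.3, we may assume $\|K_0\|\le C$ and $s_{\min}(K_0)\ge1/C$.

Steps 1 and 2 concern the exact dynamics (4.1) from $K_0$, up to a time $T$ with $\tau=\beta T\ge1$. Their constants do not depend on $\tau$. We choose $\tau$ first and then make $C\tau\nu$ small. Write $\Lambda_t=\Lambda(K_t)$. Lemma 4.6 and Fact 3 give

$$\|\Lambda_{t+1}-\Lambda_t\|\le C\beta,\qquad\beta\sum_{t<T}\big(\|Q_t-B(K_t)\|+\|Q_{t+1}-B(K_t)\|\big)\le C\tau\nu.\tag{A.3}$$

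**Step 1. The errors are multiplicative.** We construct $n\times n$ matrices with $Q_t=H_tK_t$ and $K_{t+1}=(I+\beta A_t)K_t$. Set $H_0=I$, and $A_t=0$ for $t<0$. With $D_t,N_{t,s}$ from Fact 1, define

$$U_{t,s}=(I+\beta A_{t-s})^{-1}\cdots(I+\beta A_{t-1})^{-1},\qquad\tilde\Lambda_t=D_t-\textstyle\sum_sN_{t,s}U_{t,s},$$

$$I+A_t=(I-h\lambda\Theta)H_t+h\Theta\tilde\Lambda_t,\qquad H_{t+1}=(I+A_t)(I+\beta A_t)^{-1}.$$

Then $K_{t-s}=U_{t,s}K_t$ and $g_t=(\lambda H_t-\tilde\Lambda_t)K_t$, which gives both identities.

We show by induction that $\|H_t\|\le H:=6n/(\lambda\vartheta)$ and $\|A_t\|\le H+1$, so all the inverses exist. The earlier bounds give $\|U_{t,s}-I\|\le C\beta M\le1$, and hence $\|\tilde\Lambda_t\|\le3n$. Therefore

$$\|I+A_t\|\le(1-a)H+3nh=(1-a/2)H .$$

Since $\beta(H+1)\le a/2$, this gives $\|H_{t+1}\|\le H$.

Put $Y_t=H_t-\Lambda_t/\lambda$ and $E_t=I+A_t-\Lambda_t/\lambda$. Then

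$$E_t=(I-h\lambda\Theta)Y_t+h\Theta(\tilde\Lambda_t-\Lambda_t),\qquad\|Y_{t+1}\|\le\|E_t\|+C\beta .$$

By Fact 3, $\|\tilde\Lambda_t-\Lambda_t\|\le C\|Q_t-B(K_t)\|+C\beta M$. Summing this recursion, which contracts by $1-a$, and using (A.3), we get

$$A_t=\Lambda_t/\lambda-I+E_t,\qquad\beta\sum_{t<T}\|E_t\|\le C\tau\nu.\tag{A.4}$$

**Step 2. The volume bound.** Let $\mathcal P=(I+\beta A_{T-1})\cdots(I+\beta A_0)$. Since $\mathcal PK_0=K_T$, we have $\|\mathcal P\|\le C$.

The matrix $S_t=\big(I+\frac\beta{1-\beta}\Lambda_t/\lambda\big)^{-1}$ is stochastic, because $-\Lambda_t$ is a Markov generator. By (A.4),

$$\|(1-\beta)(I+\beta A_t)^{-1}-S_t\|_\infty\le C\beta\|E_t\| .$$

So $(1-\beta)^T\mathcal P^{-1}$ is within $e^{C\tau\nu}-1\le1/2$ of a stochastic matrix in $\|\cdot\|_\infty$. Applying it to $\mathbf 1$ gives $s_{\min}(\mathcal P)\le2e^{-\tau}$. Hence $|\det\mathcal P|\le2C^{n-1}e^{-\tau}$.

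On the other hand, (A.4) and (A.3) give

$$\log|\det\mathcal P|=\beta\sum_{t<T}(\operatorname{tr}\Lambda_t/\lambda-n)+O(C\tau\nu),$$

$$\tfrac12\big(\|K_T\|^2-\|K_0\|^2\big)=\beta\sum_{t<T}\langle K_t,B(K_t)-K_t\rangle+O(C\tau\nu).$$

Combining these three estimates yields $\beta\sum_{t<T}\mathcal E(K_t)\le C$. By Lemma 4.5(c), we can fix $\tau\le\Gamma^{O(1)}$ such that some $t_0\in[T/2,T)$ has $\operatorname{dist}(K_{t_0},\mathcal S)\le1/20$.

**Step 3. Local contraction.** Now consider a $\mu$-trajectory from the same $K_0$. The horizon $T$ is fixed and each step is Lipschitz on bounded sets. So for small enough $\mu\le\beta^2$, uniformly in $K_0$, it satisfies $\operatorname{dist}(K_{t_0},\mathcal S)\le1/10$. Since $t_0\ge1/(2\beta)$, (4.3) gives $\gamma_{t_0}\le C\beta/h$.

Each summand of $\Psi$ has second derivative $1+X_*/s_j^2$. By (C.2), $\Psi\ge\operatorname{dist}^2/2$ everywhere. Where $\operatorname{dist}\le1/2$, we have

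$$\Psi\le3\operatorname{dist}^2,\qquad\|\nabla\Psi\|\le C\operatorname{dist},\qquad\|\nabla^2\Psi\|\le C .$$

On that set, choose $C_1\ge2$ with $\mathcal E\ge4\Psi/C_1$. Choose $C_0$ with $\|B(K)-K\|\le(C_0-1)\operatorname{dist}$ there, and with $\|K_{t+1}-K_t\|\le C_0\beta$ for all $t$. This is possible because $B$ is Lipschitz and fixes $\mathcal S$.

Let $\omega_t=(1-\beta/C_1)^{t-t_0}$. For a suitable $C_2$, we prove by induction on $t\ge t_0$ that

$$\Psi(K_t)\le\frac{\omega_t^2}{32},\qquad\gamma_t\le C_2\frac\beta h\omega_t,\qquad\|K_{s+1}-K_s\|\le C_0\beta\omega_s\quad(s<t).\tag{A.5}$$

These hold at $t_0$. Assume them at $t$. Then $\operatorname{dist}(K_t,\mathcal S)\le\omega_t/4$, and $\|g_s\|\le C\omega_s$ for $s\le t$. Thus $\|\chi_t\|\le C\mu\omega_t/\beta$. Using $\omega_{t-M}\le2\omega_t$, strong convexity and Fact 3, we get

$$K_{t+1}=K_t+\beta(B(K_t)-K_t+e'_t),\qquad\|e'_t\|\le C\nu\omega_t\le\omega_t .$$

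This proves the third bound for $s=t$. By Taylor's theorem and Lemma 4.5(b),

$$\Psi(K_{t+1})\le(1-4\beta/C_1)\Psi(K_t)+C\beta\nu\omega_t^2\le\omega_{t+1}^2/32 .$$

Finally, (4.3) gives $\gamma_{t+1}\le(1-a/2)\gamma_t+2CC_0\beta\omega_t$. This proves the second bound if $\beta\le a/4$ and $C_2\ge8CC_0/(\lambda\vartheta)$, where $C$ is the constant in (4.3). The constants are chosen in the order $C_1,C_0,C_2$, and $\nu$ is chosen last.

Along the induction, $\sum_t\|g_t\|\le C/\beta$. So Lemma B.3 with $\rho=C/\beta$ shows that a sufficiently wide network satisfies (4.2) at every step. By (A.5), $K_t$ converges to some $K_\infty\in\mathcal S$, and $\|Q_t-K_\infty\|+\|K_t-K_\infty\|\le C\omega_t$. This gives the claim for $t\ge2T$. For $t<2T$ it follows from boundedness. ∎

### A.3 Proof of Theorem 4.4

**Step 1. Linearization.** Fix $K\in\mathcal S$ and put $p=\lambda/n$. By symmetry, $\mathsf H=\nabla^2\ell(X_*\mathbf 1)$ has eigenvalue $p(1-P)$ on constants and one eigenvalue $h_1\in(0,p]$ on their complement. Let $x$ perturb the queries, let $y$ perturb the current keys, and let $\bar y$ be the mean perturbation of the queue. Fact 1 gives

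$$\delta g_i=\lambda x_i-Py_i+p\sum_{j\ne i}\bar y_j+\sum_{j\ne i}(\mathsf H\,\delta X_i)_j(k_i-k_j),\qquad\delta X_{ij}=x_i^\top(k_i-k_j)+k_i^\top(y_i-\bar y_j).$$

For a mode proportional to $z^t$, we have $x=\varphi y$ and $\bar y=wy$, where

$$\varphi=1+\frac{1-\beta}\beta(1-z^{-1}),\qquad w=\frac1M\sum_{s=1}^Mz^{-s}.$$

Write $\delta g=\lambda\mathcal T(\varphi,w)y$ and $\alpha=\varphi-1+(1-w)/n$. The nonzero eigenvalues, with multiplicity, are the zeros of $\det\mathcal M$, where

$$\mathcal M(z)=\varphi\,(z-1)(h\lambda\Theta)^{-1}+\mathcal T(\varphi,w).$$

Since $d\ge n$, some direction is orthogonal to all the keys. Perturbations along it have $\delta X=0$, so $\mathcal M$ acts on them by the block

$$\varphi\,(z-1)(h\lambda\Theta)^{-1}+\alpha I+w\mathbf 1\mathbf 1^\top/n.\tag{A.6}$$

**Step 2. The scalar equation.** Let $w_0(u)=(1-e^{-u})/u$. We claim that $u+\Delta w_0(u)$ has no zero with $\operatorname{Re}u\ge0$ if $\Delta<\pi^2/2$, and has a zero with $\operatorname{Re}u>0$ if $\Delta>\pi^2/2$.

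Zeros in the closed right half-plane satisfy $|u|\le\Delta$. For small $\Delta$ there are none, since $w_0(0)=1$. A zero $u=i\omega$ requires $\omega\ne0$, $\sin\omega=0$ and $\omega^2=\Delta(1-\cos\omega)$. So $\omega$ is an odd multiple of $\pi$ and $\Delta=\omega^2/2$. Such a zero is simple, and $du/d\Delta=2/(\Delta-2i\omega)$ has positive real part. All crossings therefore go from left to right, and the first occurs at $\pi^2/2$. This proves the claim.

**Step 3. Instability in (a).** Put $z=e^{u/M}$ and $\beta=\Delta/M$. As $M\to\infty$, locally uniformly in $u$,

$$\varphi\to1+u/\Delta,\qquad w\to w_0(u),\qquad\mathcal M\to\mathcal T.\tag{A.7}$$

The determinant of (A.6) tends to $\alpha^{n-1}(\alpha+w_0)$, where $\alpha+w_0=u/\Delta+w_0+(1-w_0)/n$. Let $\Delta>\pi^2/2$. Step 2 and Hurwitz's theorem, applied first in $n$ and then in $M$, give a zero with $|z|>1$.

**Step 4. Stability in (a).** Let $\Delta<\pi^2/2$, and give $\varphi,w$ their limiting values. Put

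$$r_1=h_1X_*/\lambda\le X_*/n,\qquad r_2=(1-P)X_*\ge3/4 .$$

Write perturbations within the span of the keys as $y=YK$ with $Y\mathbf 1=0$. Substitution in Step 1 shows that $\mathcal T$ is scalar on the following subspaces.

| Subspace | Value of $\mathcal T$ |
|---|---|
| Orthogonal to the keys, mean zero | $\alpha$ |
| Orthogonal to the keys, equal rows | $\alpha+w$ |
| $Y$ antisymmetric | $\alpha+r_1(\varphi-w)$ |
| $Y$ symmetric with zero diagonal | $\alpha+r_1(\varphi+w)$ |
| $y$ proportional to $K$ | $\alpha+r_2(\varphi+1-(1-w)/n)$ |

A complement is spanned by the perturbations $y_i=b_1\sum_jv_jk_j+b_2v_ik_i$ with $v\perp\mathbf 1$. Indeed, these and the last row of the table uniquely match any diagonal and column sums of $Y$. For these perturbations,

$$\delta X_{ij}=X_*\Big[\big((\varphi+1-w)b_1+(\varphi+1-\tfrac1n)b_2\big)v_i-\big(\varphi b_1-\tfrac wnb_2\big)v_j\Big].$$

With $n'=n-1$, it follows that $\mathcal T$ acts on $(b_1,b_2)$ by

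$$\begin{pmatrix}\alpha+w+r_1\varphi&(1-r_1)w/n\\[2pt]r_2(\frac n{n'}\varphi+1-w)-r_1\frac n{n'}\varphi&\ \alpha+r_2(\varphi+\frac{n'}n-\frac w{nn'})+\frac{r_1w}{n'}\end{pmatrix}.\tag{A.8}$$

On $\operatorname{Re}u\ge0$ we have $\operatorname{Re}\varphi\ge1$, and $|w|<1$ unless $u=0$. So rows 1, 3, 4 and 5 of the table have positive real part, except for a simple zero at $u=0$ in rows 1 and 3.

Divide the two rows of (A.8) by $\varphi$ and $r_2\varphi$. Since $X_*\le\log(2n/\lambda)$, we have $r_1\to0$ as $n\to\infty$. Uniformly on the half-plane, the result is within $o(1)$ of a bounded lower triangular matrix with diagonal entries

$$\frac{u/\Delta+w_0(u)}{1+u/\Delta}\qquad\text{and}\qquad1+\frac1\varphi+\frac1{r_2}\Big(1-\frac1\varphi\Big).$$

The first has no zeros by Step 2 and tends to $1$ at infinity, so it is bounded away from zero. The second has real part at least $1$. Thus for $n\ge n_0$, (A.8) is nonsingular on the half-plane, and so is row 2 of the table. The only zero of $\det\mathcal T$ there is $u=0$, with multiplicity

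$$(n-1)(d-n+1)+\tbinom{n-1}2=\dim\mathcal S .$$

It remains to pass to finite $M$. Write $\lambda\mathcal T=\varphi\mathcal A-\mathcal B_0-w\mathcal B_1$, where $\mathcal A$ is the query Hessian and $\mathcal B_0,\mathcal B_1$ do not depend on $M$. The spectrum of $I-h\Theta\mathcal A$ lies in $[0,1)$. Hence $(z-1)(h\Theta)^{-1}+\mathcal A$ has a uniformly bounded inverse on $|z|\ge1$.

At a zero of $\det\mathcal M$ with $|z|\ge1$, the value $\varphi$ is therefore bounded independently of $M$. So $z=e^{u/M}$ with $u$ in a fixed compact set. By (A.7) and Hurwitz's theorem, for large $M$ there are at most $\dim\mathcal S$ such zeros. The tangent space of $\mathcal S$ already supplies that many at $z=1$. This proves stability.

**Step 5. Part (b).** Suppose the claim fails along a sequence with $M\to\infty$ and $Mh\lambda/n\to0$. Here $\varphi=1$. Let $\vartheta_j$ be the eigenvalues of $\Theta$, and let $\pi_j$ be the squared coordinates of $\mathbf 1/\sqrt n$ in its eigenbasis. Put $z=e^{u/M}$. Uniformly in $j$ and locally uniformly in $u\ne0$,

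$$m_j:=\frac{z-1}{h\lambda\vartheta_j}+\frac{1-w}n=\frac u{Mh\lambda\vartheta_j}(1+o(1)),\qquad w=w_0(u)(1+o(1)).$$

The block (A.6) is singular when $1+w\sum_j\pi_j/m_j=0$. With $\bar\Delta=Mh\lambda\bar\vartheta\ge5>\pi^2/2$, this equation reads

$$1-e^{-u}+(1+o(1))\,u^2/\bar\Delta=0 .$$

Pass to a subsequence on which $\bar\Delta$ converges in $[5,\infty]$. If the limit is finite, Step 2 and Hurwitz's theorem give a root with $\operatorname{Re}u>0$. If it is infinite, Hurwitz's theorem gives roots $u\to2\pi i$. For these roots, $|e^{-u}|=|1-(4\pi^2+o(1))/\bar\Delta|<1$. Both cases give instability, a contradiction.

**Step 6. Almost every state.** Near an unstable fixed point, split the state space into the expanding spectral subspace and its complement, with an adapted norm. Suppose two orbits remain in a small ball. If the expanding component of their difference is ever the larger one, it stays larger and grows geometrically, which is impossible. So the points whose orbits remain in the ball lie on a Lipschitz graph of positive codimension, a null set. Finitely many such balls cover $\mathcal S$.

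The update map is analytic. Its Jacobian at the zero state is nonsingular, because the derivative of $K_{t+1}$ in $K_{t-M}$ is a nonzero multiple of $\Theta(\mathbf 1\mathbf 1^\top-I)$. Preimages of null sets are therefore null. A countable union over times finishes the proof. ∎

**Remark.** Consider instead normalized outputs with temperature $t_{\rm e}$ and no penalty, at a regular simplex of unit vectors. Let $p$ be the expected weight of each negative. For perturbations orthogonal to the keys, $t_{\rm e}\,\delta g_i=npx_i-(n-1)py_i+p\sum_{j\ne i}\bar y_j$. This gives (A.6) with $\lambda=np/t_{\rm e}$. The instability arguments of Steps 3 and 5 therefore apply unchanged.

## B Auxiliary Lemmas

Let $J(\mathbf W)$ be the back-propagation Jacobian of the $nd$ outputs, and put $J_0=J(\mathbf W^{(0)})$. Let $\Sigma_m$ be the initial Gram matrix of the last hidden layer.

**Lemma B.1 (Known finite-width estimates).** Let $\rho\ge1$, $\mu\in(0,1)$ and $m\ge(ndL\rho/\mu)^{O(1)}$. With probability at least $1-\mu$:

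(i) $\|\Sigma_m-\Sigma\|\le\mu$ and $\|J_0J_0^\top/m-\Theta^\infty\otimes I_d\|\le\mu$;

(ii) $\|J(\mathbf W)-J_0\|\le\mu\sqrt m$ whenever $\|\mathbf W-\mathbf W^{(0)}\|\le\rho/\sqrt m$.

Part (i) is Theorem 3.1 of Arora et al. (2019) with its layerwise estimates, after rescaling and polarizing over output coordinates. Part (ii) is Theorem 5 of Allen-Zhu et al. (2019). The perturbation bounds that include the first and last layers are in Appendix B of Wen (2020).

**Lemma B.2 (Eigenvalues).** $\lambda_{\min}(\Sigma)\ge\Omega(\Xi^{-5})$, $\vartheta\ge1/C$ and $\bar\vartheta\ge1/(2\pi L)$.

*Proof.* We use the standard power-series argument (see Panigrahi et al., 2020). The function $\kappa$ increases from $0$ to $1$, and $\kappa'(r)\ge1-\sqrt{1-r}$. Hence $1-\kappa(1-x)\ge x(1-\sqrt x)$. Iterating from $x=\delta^2/(4L^2)$ shows that the off-diagonal entries of $\Sigma^{(L-1)}$ lie in $[0,1-\delta^2/(8L^2)]$. For some even $j=O(\Xi^2)$, its $j$-th entrywise power is therefore at least $I/2$, by diagonal dominance.

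Both $\kappa(r)$ and $r\kappa'(r)$ have nonnegative Taylor coefficients, and those of even degree $j\ge2$ are $\Omega(j^{-5/2})$. The Schur product theorem gives $\Sigma,\ 2d\Theta^\infty\succeq\Omega(\Xi^{-5})I$. The other claims follow from $\|2d\Theta^\infty\|\le nL$ and

$$2d\,\mathbf 1^\top\Theta^\infty\mathbf 1\ge\tfrac12\mathbf 1^\top\Sigma^{(L-1)}\mathbf 1\ge\tfrac12\kappa(0)n^2=n^2/(2\pi).\qquad∎$$

**Lemma B.3 (Reduction to outputs).** Let $\rho\ge1$, $\mu\in(0,1)$, $d\ge\log n$ and $m\ge(\Gamma d\rho/\mu)^{O(1)}$. With probability at least $1-1/n$:

(i) $\|K_0\|\le C$ and $\|K_0K_0^\top-\Sigma\|_{\max}\le\mu+O(\sqrt{\log n/d})$;

(ii) if $d\ge n$, then $s_{\min}(K_0)\ge1/C$;

(iii) for $h\le1$, Algorithm 1 satisfies (4.2) at every $t$ with $\sum_{s\le t}\|g_s\|\le\rho$.

*Proof.* Apply Lemma B.1 with a polynomially smaller error $\mu'$ and a polynomially larger radius. Given the hidden layers, $K_0$ has the law of $\Sigma_m^{1/2}Z$, where $Z$ has independent $\mathcal N(0,1/d)$ entries. Bernstein's inequality gives (i). For $d\ge n$, the squared distance of a row of $Z$ from the span of the others has law $\chi^2_{d-n+1}/d$. With probability at least $1-1/(4n)$, all these distances are at least $n^{-O(1)}$. With Lemma B.2, this gives (ii).

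For (iii), the update is $\mathbf W^{(t+1)}-\mathbf W^{(t)}=-hJ(\mathbf W^{(t)})^\top g_t/(m\|\Theta^\infty\|)$. Inside the ball of Lemma B.1, its norm is at most $(ndL)^{O(1)}\|g_t\|/\sqrt m$. So the query weights stay in that ball, and so do the key weights, which are their convex combinations.

Integrating along a segment in the ball shows that moving from $\mathbf W$ to $\mathbf W'$ changes the outputs by $J_0(\mathbf W'-\mathbf W)$, up to $\mu'\sqrt m\|\mathbf W'-\mathbf W\|$. Applied to the query update, this bounds $\xi_t$. Applied to the pairs $(\theta^{(t)},\theta^{(t+1)})$ and $(\theta^{(t)},\mathbf W^{(t+1)})$, it gives $\|\chi_t\|\le2\mu'\sqrt m\|\mathbf W^{(t+1)}-\theta^{(t)}\|$. The bound on $\chi_t$ now follows from

$$\mathbf W^{(t+1)}-\theta^{(t)}=\textstyle\sum_{s\le t}(1-\beta)^{t-s}\big(\mathbf W^{(s+1)}-\mathbf W^{(s)}\big).\qquad∎$$

**Lemma B.4 (Dependence on the Gram matrix).** Let $K,K'$ have rows of norm at most $c$, possibly in different dimensions, and Gram matrices $G,G'$. Then

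$$\|\Lambda(K)-\Lambda(K')\|_\infty+|F(B(K),K)-F(B(K'),K')|\le c\|G-G'\|_{\max}.$$

*Proof.* Fix $i$. Let $X$ and $p=-\nabla\ell(X)$ be its gaps and weights at the best response. By Fact 1, $X=Zp/\lambda$, where $Z_{jl}=(k_i-k_j)^\top(k_i-k_l)$ is positive semidefinite. Use primes for the same objects at $K'$.

We have $p'-p=\mathsf H(X-X')$ for an averaged Hessian $\mathsf H$ of $\ell$. Its quadratic form is an average of variances, so $0\le v^\top\mathsf Hv\le\max_jv_j^2$. Cauchy–Schwarz gives the first inequality in

$$\|p-p'\|_1^2\le\langle p'-p,X-X'\rangle=\tfrac1\lambda\langle p'-p,\ Z(p-p')+(Z-Z')p'\rangle\le\tfrac4\lambda\|p-p'\|_1\|G-G'\|_{\max}.$$

This proves the bound on $\Lambda$. The bound on $F$ follows from $X=Zp/\lambda$, $\|q_i\|^2=\langle p,X\rangle/\lambda$ and $\|k_i\|^2=G_{ii}$. ∎

## C Proof of the Lyapunov Identity

*Proof of Lemma 4.5.* Put $Q=B(K)$ and

$$\mathcal D=\sum_i\langle\nabla\ell(X_i)-\nabla\ell(X_*\mathbf 1),X_i-X_*\mathbf 1\rangle=\sum_{i\ne j}(\lambda/n-p_{ij})(X_{ij}-X_*).$$

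Convexity gives $\mathcal D\ge\mathcal R\ge0$. We have $\sum p_{ij}X_{ij}=\langle Q,\Lambda K\rangle=\lambda\|Q\|^2$ and $\sum p_{ij}=\operatorname{tr}\Lambda$. Expanding the product gives

$$\mathcal D/\lambda=\langle Q,\Pi K\rangle-\|Q\|^2+X_*(\operatorname{tr}\Lambda/\lambda-n+1).$$

Substituting into the definition of $\mathcal E$,

$$\mathcal E=\mathcal D/\lambda+\|\Pi(Q-K)\|^2+\tfrac12\big(\|Q^\circ-K^\circ\|^2+\|Q^\circ\|^2+\|K^\circ\|^2\big).\tag{C.1}$$

**(a)** Compare (C.1) with (5.1).

**(b)** Let $G=\Pi KK^\top\Pi$, with pseudoinverse $G^+$. Then $\nabla\Psi=K-X_*G^+K$ and $\langle G^+K,K\rangle=n-1$. Since $\Lambda\Pi=\Lambda$,

$$\langle G^+K,Q\rangle=\operatorname{tr}(\Lambda GG^+)/\lambda=\operatorname{tr}\Lambda/\lambda .$$

These three formulas give the identity.

**(c)** Let $y^2=\sum_{i\ne j}(X_{ij}-X_*)^2$, so $y\le C$. For a fixed negative set, let $\pi$ be the softmax weights of the negatives and $\pi_0$ that of the positive. The corresponding Hessian is $\operatorname{diag}(\pi)-\pi\pi^\top\succeq\pi_0\operatorname{diag}(\pi)$. When all gaps are within $1$ of $X_*$, every weight is at least $1/C$. Each negative is sampled with probability at least $1/n$, so $\nabla^2\ell\succeq I/C$ there. Integrating along the segment from $X_*\mathbf 1$ gives $\mathcal D\ge\min(y,y^2)/C\ge y^2/C$.

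Extend $(X_{ij})$ by a zero diagonal. Multiplying $X-X_*(\mathbf 1\mathbf 1^\top-I)$ by $\Pi$ on both sides gives $\|\Pi QK^\top\Pi-X_*\Pi\|_F\le y$. Hence

$$\|\Pi KK^\top\Pi-X_*\Pi\|_F\le y+C\|Q-K\| .$$

By the polar decomposition,

$$\operatorname{dist}(K,\mathcal S)^2=\|K^\circ\|^2+\sum_{j=1}^{n-1}\big(s_j-\sqrt{X_*}\big)^2.\tag{C.2}$$

Since $X_*>1$, we have $|s_j-\sqrt{X_*}|\le|s_j^2-X_*|$. The claim now follows from (C.1). ∎

## D The Tracking Property

*Proof of Lemma 4.6.* Let $\|Q\|_*=\|\Theta^{-1/2}Q\|$ and $R^2=(\|K_0\|^2+4n\log(k+1)/\lambda)/\vartheta$. We show by induction that $\|Q_t\|_*\le R$ and $\|K_t\|\le2R$.

Given these bounds up to time $t$, Fact 1 gives $\|g_s\|\le5\sqrt nR$ for $s\le t$. The unpenalized loss is convex and nonnegative, and equals $n\log(k+1)$ at $Q=0$. Hence $\langle Q_t,g_t\rangle\ge\lambda\|Q_t\|^2-n\log(k+1)$. For $h\le\lambda\vartheta/(50n)$, it follows that

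$$\|Q_t-h\Theta g_t\|_*^2\le(1-2a)R^2+2hn\log(k+1)+25h^2nR^2\le(1-a)R^2 .$$

Since $\mu\le\beta^2$, we have $\|\xi_t\|_*\le aR/2$ and $\|\chi_t\|\le5\sqrt nR\beta\le R$. This closes the induction and gives $\|K_{t+1}-K_t\|\le C\beta$.

Let $\mathcal H_t$ be the Hessian of $\Phi(\cdot\,;\mathbf K_t)$ averaged between $Q_t$ and $Q_{t+1}$. Then

$$g_{t+1}=(I-h\mathcal H_t\Theta)g_t+\mathcal H_t\xi_t+\nabla_Q\Phi(Q_{t+1};\mathbf K_{t+1})-\nabla_Q\Phi(Q_{t+1};\mathbf K_t).$$

The spectrum of $h\Theta^{1/2}\mathcal H_t\Theta^{1/2}$ lies in $[a,1]$, and $\|\mathcal H_t\xi_t\|\le a\gamma_t/2$. Fact 3 bounds the last difference. This proves the first inequality in (4.3), and iterating it proves the second.

Finally, strong convexity gives $\|Q_t-B_t\|\le\|g_t\|/\lambda$. Therefore

$$\|e_t\|=\|Q_{t+1}-B_t+\chi_t\|\le C(\|g_t\|+\beta).$$

Summing (4.3) over $t<T$ gives (4.4). ∎
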